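# On the Approximation Guarantee of Data-Aware Global Explanations: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DAG-Explainer, due to Lv and Chen, explains a graph neural network by running a randomized greedy algorithm on the sum of an average and a non-negative submodular function. Their main theorem states an expected approximation factor of $(1-\frac{n+1}{2k})^{k-1}$ for $n$ candidates and a cardinality constraint $k\ge\lceil\frac{n+1}{2}\rceil$. We give a short, self-contained proof that counts only the first element selected. It uses subadditivity, a geometric sum and the convexity of a power function. The same calculation gives a factor of at least $(1-1/e)/\min\{n,k\}$ for every $k\ge1$, so the dependence on $n$ improves from exponential to linear.

## 1 INTRODUCTION

A global explanation of a Graph Neural Network (GNN) is a collection of substructures that summarizes how the model recognizes a class. Lv and Chen [6] select such a collection from mined candidates with the `RandomGreedy` algorithm of Buchbinder et al. [2]. Their objective adds the average GNN score of the selected candidates to a submodular term. The average destroys submodularity, so the usual guarantee for the algorithm does not apply. Their main result [6, Theorem 2.9] supplies the factor

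$$\Big(1-\frac{n+1}{2k}\Big)^{k-1}\qquad\text{for } k\ge\Big\lceil\frac{n+1}{2}\Big\rceil, \tag{1}$$

with a stated asymptotic guarantee of $e^{-n/2}$ as $k\to\infty$. Their argument is the only earlier one we know of, and it has three steps.

**Step 1. Bounding the average.** A weak submodularity inequality is proved for all pairs of non-empty sets, with cases according to the sign of the marginal gain.

**Step 2. Adding the submodular term.** A second inequality is proved for this term, and the two are combined. This combination has a gap, which we explain in Section 3.2.

**Step 3. Following the execution.** A theorem of Santiago and Yoshida [7, Theorem 2.4] is invoked. Its proof solves one recurrence for the union of the current and optimal solutions, and a second for the current solution.

None of these steps is needed. The algorithm never loses value, and the objective value of a non-empty set is at most the sum of its singleton values. We show that, as a result, the first element selected already earns the factor (1). Our contributions are the following:

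- We prove the theorem in full, without weak submodularity or any earlier approximation theorem.
- The proof gives a larger factor and removes the restriction on $k$.
- We show that the new factor is tight up to a constant when $k=(n+1)/2$.

## 2 THE GUARANTEE FROM THE FIRST SELECTED ELEMENT

We describe the algorithm, record three of its properties and one property of the objective, and then prove the theorem.

### 2.1 Preliminaries

Let $\mathcal U$ be a set of $n\ge1$ elements, let $g:2^{\mathcal U}\to\mathbb R_{\ge0}$, and let $k\ge1$ be an integer. Write $g_S(T)=g(S\cup T)-g(S)$ and $g_S(u)=g_S(\{u\})$. Let $\mathtt{OPT}$ maximize $g$ among non-empty sets of size at most $k$. Throughout, $0^0=1$ and

$$m=\min\{n,k\},\qquad q=1-\frac mk\in[0,1).$$

**Algorithm 1: `RandomGreedy` [2].** Start from $S_0=\varnothing$. For $i=1,\dots,k$:

1. Choose a pool $M_i\subseteq\mathcal U$ with $|M_i|\le k$ that maximizes $\sum_{u\in M_i}g_{S_{i-1}}(u)$.
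2. Draw uniformly from the elements of $M_i$ together with $k-|M_i|$ dummies.
3. If an element $u\in M_i$ is drawn, set $S_i=S_{i-1}\cup\{u\}$. Otherwise set $S_i=S_{i-1}$.

Return $S_k$.

Ties may be broken arbitrarily. Elements already selected have gain zero, so versions that exclude them from the pool are covered. Stopping at an empty pool, as in [6], gives the same output as drawing dummies in all remaining iterations.

### 2.2 Properties of the Algorithm

**Property 1.** *The value $g(S_i)$ never decreases.* No element of the pool has negative gain, since deleting it would give a better pool.

**Property 2.** *Let $|T|\le k$. Given any history with $S_{i-1}=\varnothing$, the expected gain of iteration $i$ is at least $\frac1k\sum_{u\in T}g_\varnothing(u)$.* The expected gain equals $\frac1k\sum_{u\in M_i}g_\varnothing(u)$, and $T$ is one of the sets over which $M_i$ maximizes this sum.

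**Property 3.** *We have $\Pr[S_{i-1}=\varnothing]\ge q^{i-1}$.* Every pool has at most $m$ elements, so each iteration draws a dummy with probability at least $q$, whatever the history.

### 2.3 Objective Function

Give each $u\in\mathcal U$ a weight $c(u)>0$. Let $h:2^{\mathcal U}\to\mathbb R_{\ge0}$ be submodular, that is, $h(A\cup B)+h(A\cap B)\le h(A)+h(B)$ for all $A,B\subseteq\mathcal U$. The objective is

$$g(S)=\frac1{|S|}\sum_{u\in S}c(u)+h(S)\qquad(S\ne\varnothing). \tag{2}$$

In [6, Theorem 2.9], $\mathcal U$ is a set of positive numbers and $c(u)=u$. That statement leaves $g(\varnothing)$ undefined, although the algorithm needs it. We allow *any* value $g(\varnothing)\ge0$, including the natural choices $0$ and $h(\varnothing)$.

**Lemma 2.1.** *Every non-empty $S\subseteq\mathcal U$ satisfies $g(S)\le\sum_{u\in S}g(\{u\})$.*

*Proof.* An average of positive numbers is at most their sum. Submodularity and $h\ge0$ give $h(A\cup B)\le h(A)+h(B)$, and hence $h(S)\le\sum_{u\in S}h(\{u\})$. Add the two bounds. □

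### 2.4 Optimizing the Objective

**Theorem 2.2.** *For the objective (2) and every $k\ge1$, `RandomGreedy` satisfies $\mathbb E[g(S_k)]\ge\rho\cdot g(\mathtt{OPT})$, where*

$$\rho=\frac{1-(1-m/k)^k}{m}\ \ge\ \Big(1-\frac m{2k}\Big)^{k-1}. \tag{3}$$

*In particular, the guarantee (1) holds. As $k\to\infty$, the right side of (3) tends to $e^{-n/2}$.*

*Proof.* Put $\Delta=\max\{0,\ g(\mathtt{OPT})-m\,g(\varnothing)\}$. Since $|\mathtt{OPT}|\le m$, Lemma 2.1 gives

$$\sum_{u\in\mathtt{OPT}}g_\varnothing(u)\ge g(\mathtt{OPT})-m\,g(\varnothing).$$

By Properties 1 and 2, an iteration that starts from the empty set gains at least $\Delta/k$ in expectation, and every other iteration gains at least zero. Summing over the iterations and using Property 3,

$$\mathbb E[g(S_k)]\ \ge\ g(\varnothing)+\frac\Delta k\sum_{i=1}^kq^{i-1}\ =\ g(\varnothing)+\rho\Delta\ \ge\ \rho\cdot g(\mathtt{OPT}).$$

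The last inequality holds because $m\rho=1-q^k\le1$.

The number $\rho$ is the mean of the convex function $t^{k-1}$ over $[q,1]$. By Jensen's inequality, it is at least the value at the midpoint:

$$\rho=\frac1{1-q}\int_q^1t^{k-1}\,dt\ \ge\ \Big(\frac{1+q}2\Big)^{k-1}=\Big(1-\frac m{2k}\Big)^{k-1}.$$

If $k\ge\lceil\frac{n+1}2\rceil$, then $1-\frac m{2k}\ge1-\frac{n+1}{2k}\ge0$, which gives (1). The limit follows because $m=n$ for all $k\ge n$. □

This completes the proof of [6, Theorem 2.9]. In its application, $\mathcal U$ is the candidate set $C$, and $c$ is the GNN score. The function $h$ is a non-negative combination of a coverage function (total support) and two non-negative modular functions (the denial and size terms). It is therefore non-negative and submodular. Since $(1-m/k)^k\le e^{-m}\le e^{-1}$, we obtain the following strengthening of [6, Corollary 2.10].

**Corollary 2.3.** *DAG-Explainer attains the guarantee (1) with $n=|C|$. For every $k\ge1$, it also attains an expected approximation factor of at least $(1-1/e)/\min\{|C|,k\}$.*

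## 3 ANALYTICAL EVALUATION

The proof above does not depend on this section, which addresses two questions:

1) How strong is the new factor?
2) Could the earlier argument be used as it stands?

### 3.1 Quantitative Results

Table 1 compares the factors. Its first two rows use $k=\lceil\frac{n+1}2\rceil$, the value chosen in the experiments of [6].

| Regime | Factor (1) | Factor $\rho$ |
|---|---|---|
| $n=2k-1$, $k\ge2$ | $0$ | $1/k$ |
| $n=2k-2$, $k\ge2$ | $(2k)^{-(k-1)}$ | $1/k$ |
| $n$ fixed, $k\to\infty$ | $e^{-(n+1)/2}$ | $(1-e^{-n})/n$ |

**Table 1: The two approximation factors.**

In the first regime, ignoring every selection after the first costs only a constant factor in the worst case.

**Proposition 3.1.** *For $k\ge2$ and $n=2k-1$, there is an objective (2) for which every execution has $g(S_k)<\frac5{k+1}\,g(\mathtt{OPT})$.*

*Proof.* Let $\mathcal U$ consist of a set $A$ of $k$ elements of weight $4$ and a set $B$ of $k-1$ elements of weight $1$. Take the non-negative modular function

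$$h(S)=1+|S\cap B|-\frac{|S\cap A|}{k},$$

and any $g(\varnothing)\in[0,1]$. Singletons have value $5-1/k$ in $A$ and value $3$ in $B$. Hence $M_1=A$, and $S_1=\{a\}$ for some $a\in A$. Every other element now has negative gain, namely $-1/k$ in $A$ and $-1/2$ in $B$. The output is therefore $\{a\}$, of value less than $5$, whereas $g(B)=k+1$. □

These comparisons are strict, so the weights can be made distinct by a small perturbation.

### 3.2 Qualitative Analysis

With $\beta=\frac{n+1}2$, the argument in [6] proves

$$\sum_{u\in B}f_A(u)\ge\min\{f_A(B),\ \beta f_A(B)\} \tag{4}$$

when $f$ is the average and when $f=h$. It then asserts (4) for their sum. However, (4) is not preserved under addition.

For example, take $\mathcal U=\{1,2,9\}$, $c(u)=u$ and $h(S)=3|S|$. Then

$$g(\{9\})=12,\quad g(\{1,9\})=11,\quad g(\{2,9\})=11.5,\quad g(\mathcal U)=13.$$

For $f=g$, $A=\{9\}$ and $B=\{1,2\}$, the left side of (4) is $-1.5$ and the right side is $1$. Step 2 thus fails as written. Theorem 2.2 does not use (4), and shows that the stated conclusion is nevertheless correct.

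## 4 RELATED WORK

**Explainability of GNNs.** The objective (2), its application and the statement of the guarantee (1) are due to Lv and Chen [6].

**Randomized greedy algorithms.** Buchbinder et al. [2] introduced `RandomGreedy` for submodular objectives. Santiago and Yoshida [7] analyzed it for non-monotone weakly submodular objectives, extending a notion of Das and Kempe [3]. Properties 1 and 2 are standard in this work; see [7, Observation 2.1]. The base case of the induction in [7, Theorem 2.4] is also a first-iteration estimate of order $1/k$. That estimate alone vanishes as $k$ grows. We add it up over all iterations in which the solution is still empty.

**Bounds from singletons.** Comparing an optimum with its singleton values is a familiar idea. It underlies the analysis of oblivious selection for monotone objectives [3, 5]. Lemma 2.1 says that the subadditivity ratio of Bogunovic et al. [1] equals one. The midpoint estimate in our proof is the lower half of the classical Hermite–Hadamard inequality [4]. Our contribution is the observation that these elementary tools suffice for the whole theorem.

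## 5 CONCLUSION

The guarantee of DAG-Explainer follows from the expected value of the first element it selects. The proof uses only non-negativity and Lemma 2.1 from the objective, so it applies to every non-negative subadditive set function, monotone or not. It gives the theorem of Lv and Chen with a larger factor and for every cardinality constraint.

## REFERENCES

[1] Ilija Bogunovic, Junyao Zhao, and Volkan Cevher. 2018. Robust Maximization of Non-Submodular Objectives. In *AISTATS*. arXiv:1802.07073.

[2] Niv Buchbinder, Moran Feldman, Joseph Naor, and Roy Schwartz. 2014. Submodular Maximization with Cardinality Constraints. In *SODA*. 1433–1452.

[3] Abhimanyu Das and David Kempe. 2011. Submodular Meets Spectral: Greedy Algorithms for Subset Selection, Sparse Approximation and Dictionary Selection. In *ICML*. arXiv:1102.3975.

[4] Jacques Hadamard. 1893. Étude sur les propriétés des fonctions entières et en particulier d'une fonction considérée par Riemann. *Journal de Mathématiques Pures et Appliquées* (4) 9, 171–215.

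[5] Rajiv Khanna, Ethan R. Elenberg, Alexandros G. Dimakis, Sahand N. Negahban, and Joydeep Ghosh. 2017. Scalable Greedy Feature Selection via Weak Submodularity. In *AISTATS*. 1560–1568.

[6] Ge Lv and Lei Chen. 2023. On Data-Aware Global Explainability of Graph Neural Networks. *PVLDB* 16, 11, 3447–3460. Statement numbers and comments on the proof refer to the authors' manuscript with supplementary material.

[7] Richard Santiago and Yuichi Yoshida. 2020. Weakly Submodular Function Maximization Using Local Submodularity Ratio. In *ISAAC (LIPIcs)*, Vol. 181. 64:1–64:17. arXiv:2004.14650.
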